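# The Exact Limit of Set-Domination for Responsive Learning Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

The responsive learning automaton of Friedman and Shenker keeps every probability above a floor proportional to its step size. Suppose one of its strategies always pays at least $v\in(0,1)$. We compute the long-run payoff that the automaton can guarantee against an adaptive environment, in the limit of small steps. It is an explicit number $\psi(v)<v$. A strategy that never pays more than $w$ is eliminated if $w<\psi(v)$. If $\psi(v)<w<v$, there are finite-state environments in which strategies paying $w$ are played a positive fraction of the time, and the fraction tends to one as $w\to v$. This refutes two of the original elimination theorems.

The same threshold governs asynchronous groups. With small steps, play concentrates on the strategies that survive iterated set-domination with $\psi(v)$ in place of $v$, and the error bound does not depend on the update periods. No larger threshold has this property. Our examples use three automata whose period ratio is polynomial in the inverse step size.

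## 1 Introduction

This paper determines how much worse one strategy must be than another before responsive learning automata (RLAs) are certain to abandon it. There are two main results: (1) an exact threshold for one automaton facing an adaptive environment, and (2) a proof that the same threshold is exact for groups of automata when their timing is unrestricted.

Friedman and Shenker [3] obtained the RLA by adding a probability floor to the linear reward-inaction rule [11]. For asynchronous play they proposed set-domination, which discards a strategy when its best payoff is below the worst payoff of another. Since this is a very cautious test, one would expect to be able to strengthen it.

We show that it must be weakened. Give the automaton of [3] a strategy that always pays $0.5$. An adaptive environment can hold its average payoff to about $0.36$, however small the step size. It can also be made to spend about 90% of its time on strategies that always pay $0.49$. Theorems 3 and 4 of [3] are therefore false as stated.

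The second effect needs no outside adversary. Two fast RLAs can serve as a finite memory, record the recent plays of a slow RLA, and lead it to set-dominated strategies. In the other direction, we prove that every group of RLAs eliminates the strategies below our threshold, with no relation required among the periods or among the (small) step sizes.

## 2 Set-Domination with a Margin

Milgrom and Roberts [10] connected adaptive learning with iterated dominance. Nisan and Zerah [12] recently proved iterated elimination for a broad class of synchronous learners. The asynchronous theory of [3] was developed in [4], where set-dominated strategies are called overwhelmed, and was studied by simulation in [5].

Two earlier ideas are close to ours. Dani and Hayes [2] showed that an adaptive adversary can exploit the sampling noise of the bandit algorithm Exp3. Imhof [7] and Mertikopoulos and Viossat [9] showed that stochastic replicator dynamics eliminate strategies according to payoffs corrected for exogenous noise. In our setting the two payoffs being compared can be constants, and the correction comes from the learner's own sampling. It is also known that dominated strategies survive under many deterministic dynamics [6], and that learning dynamics can simulate computation [1]. We know of no earlier determination of the threshold for RLAs.

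Consider a finite game with strategy sets $\Sigma_a$ and payoffs $\Gamma_a:\Sigma\to[0,1]$. Fix $\kappa>0$, which will be the ratio of the floor to the step size. For $0<v<1$ define $\psi(v)$ by

$$\frac{1}{1-\psi(v)}=\kappa\int_0^\infty\frac{s\,e^{-\kappa s}}{s-1+e^{-vs}}\,ds .$$

This function is increasing and extends continuously with $\psi(0)=0$ and $\psi(1)=1$. Lemma 1 in the Appendix shows that

$$v-\frac{v^2}{2\kappa}<\psi(v)<v\qquad(0<v<1).$$

For $\kappa=1/2$, numerical integration gives $\psi(1/2)\approx0.36$.

For a product set $S\subseteq\Sigma$, let

$$v_a(S)=\max_{i\in\Sigma_a}\ \min_{s_{-a}\in S_{-a}}\Gamma_a(i,s_{-a}),$$

$$R_a(S)=\Big\{j\in\Sigma_a:\ \max_{s_{-a}\in S_{-a}}\Gamma_a(j,s_{-a})\ge\psi(v_a(S))\Big\}.$$

The map $R=\prod_aR_a$ is monotone and retains every maximin strategy. Its iterates from $\Sigma$ therefore decrease to a nonempty set $R^\infty(\Sigma)$. Replacing $\psi(v)$ by $v$ gives the operator $SU$ and the serially set-undominated set $SU^\infty(\Sigma)$ of [3].

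## 3 A Single Automaton

An automaton with $m$ strategies and step size $\alpha$ holds a probability vector $p^t$ whose entries are at least $\kappa\alpha$. We assume $\alpha\le1/2$ and $m\kappa\alpha<1$. At step $t$ it draws $s^t$ from $p^t$, receives a reward $r^t\in[0,1]$, and sets

$$p_j^{t+1}=\max\{\kappa\alpha,\ (1-\alpha r^t)p_j^t\}\qquad(j\ne s^t).$$

The remaining probability goes to $s^t$. The automaton of [3] is the case $\kappa=1/2$. We write $p_B=\sum_{j\in B}p_j$. All our theorems hold for every initial condition.

**Definition 1** *An environment is a rule, possibly random, that determines $r^t$ from the history and $s^t$. It is non-predictive if it fixes the rewards of all strategies before $s^t$ is drawn.*

**Theorem 1** *Fix $\kappa>0$, $m\ge2$ and $v\in(0,1)$. In every environment in which some strategy $i$ always pays at least $v$,*

$$\liminf_{n\to\infty}\frac1n\sum_{t<n}E[r^t]\ge\psi(v)-O(\alpha).$$

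*There is a non-predictive environment in which $i$ always pays $v$ and the corresponding upper limit is at most $\psi(v)+O(\alpha)$.*

The formula has a queueing interpretation, which the proofs do not use. The worst environment pays the other strategies $1$ when $p_i$ is above the floor, and $0$ when it is on the floor. On the time scale $1/\alpha$, the variable $x=p_i/\alpha$ then jumps by $v$ at rate $x$ and decays at speed $x$ until it reaches $\kappa$. After a change of time, $x-\kappa$ is the workload of an M/D/1 queue. By the Pollaczek–Khinchine formula [8], the queue is busy for a fraction $\psi(v)$ of the original time.

Strategies that pay more than this average can gain probability, even if $i$ set-dominates them. For $\psi(v)<w<v$ define

$$f(v,w)=\frac{w-\psi(v)}{v-\psi(v)}\cdot\frac{1-v}{1-w}.$$

This rises from $0$ to $1$ as $w$ goes from $\psi(v)$ to $v$.

**Theorem 2** *Fix $\kappa>0$ and $0\le w<v<1$.*

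*(a) Let $w<\psi(v)$ and fix $m$. There are $c,C>0$ such that, in every environment in which $i$ always pays at least $v$ and $j$ always pays at most $w$,*

$$E[p_j^t]\le C\alpha^c\qquad\text{for all }t\ge C\alpha^{-1}\log(1/\alpha).$$

*(b) Let $w>\psi(v)$ and $\eta>0$. There are a finite strategy set and a finite-state non-predictive environment, both independent of $\alpha$, with the following properties. A strategy $i$ always pays $v$, every strategy in a set $J$ always pays $w$, and for all sufficiently small $\alpha$*

$$\liminf_{n\to\infty}\frac1n\sum_{t<n}E[p_J^t]\ge f(v,w)-\eta .$$

Theorems 3 and 4 of [3] would make this last average tend to zero with $\alpha$. Their proofs lower the payoffs of the strategies outside the comparison and appeal to a monotonicity lemma. That step is invalid when payoffs depend on past play.

## 4 Groups of Automata

We use the continuous-time model of [3]. Player $a$ is an RLA with step size $\alpha_a$ who draws a new strategy every $T_a$ units of time, with an arbitrary phase. Her reward is the average of $\Gamma_a$ over the period with respect to a fixed probability measure. All players use the same $\kappa$. Let $s(t)$ be the profile in play at time $t$, and let $\alpha_{\max}=\max_a\alpha_a$.

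### 4.1 Convergence

**Theorem 3** *For every finite game with payoffs in $[0,1]$ and every $\kappa>0$ there are $c,C>0$ such that, for all step sizes, periods, phases and averaging measures,*

$$P[s(t)\notin R^\infty(\Sigma)]\le C\alpha_{\max}^c\qquad\text{for all }t\ge C\max_a\frac{T_a\log(1/\alpha_a)}{\alpha_a}.$$

This is weaker than the $\alpha$-convergence considered in [3]. It is, however, uniform in the periods, and it does not need the polynomial relation among step sizes assumed there.

Let $\delta$ be the smallest positive difference between two payoffs of the same player. If $\kappa\ge1/(2\delta)$, our lower bound on $\psi$ gives $R=SU$. So a floor chosen for the game restores convergence to $SU^\infty(\Sigma)$.

### 4.2 Sharpness

**Theorem 4** *Let $\kappa>0$, $\psi(v)<w<v<1$ and $\eta>0$. There is a finite three-player game with payoffs in $[0,1]$ such that:*

- *Player 1 has a strategy that always pays $v$ and a set $J$ of strategies that always pay $w$.*
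- *If all three players are RLAs with the same sufficiently small step size $\alpha$, uniform averaging, and aligned periods $T_1=\lceil\alpha^{-4}\rceil$, $T_2=T_3=1$, then*

$$\liminf_{t\to\infty}\frac1t\int_0^tP[s_1(t')\in J]\,dt'\ge f(v,w)-\eta .$$

Thus Theorem 3 becomes false if $\psi$ is raised at any single $v\in(0,1)$. Taking $w$ near $v$, we see that for every $\kappa$ there are games in which asynchronous RLAs spend an arbitrarily large fraction of their time outside $SU(\Sigma)$.

The period ratio here grows with $1/\alpha$, as it does in the Stackelberg construction of [3, Theorem 7]. Theorem 4 rules out any version of [3, Theorem 6] that is uniform in the periods. It does not address the limit $\alpha\to0$ with the periods held fixed.

## 5 Conclusions

An RLA cannot collect the full value of a safe strategy against an adaptive environment. The amount it can collect, $\psi(v)$, is also the exact threshold for elimination, both for one automaton and for groups with unrestricted timing. The shortfall $v-\psi(v)$ depends on the ratio of the floor to the step size, so shrinking both together does not reduce it.

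We have not settled the boundary case $w=\psi(v)$ or the threshold for two-player games. Our games are large and have tied payoffs. We do not claim that the frequency $f(v,w)$ or the period ratio $\alpha^{-4}$ is optimal.

## A Appendix

The theorems rest on four lemmas. Let $\mathcal F_t$ be the history before the draw at step $t$. For an adapted process $Z$, write $\Delta Z=Z^{t+1}-Z^t$ and

$$\mathcal DZ=\alpha^{-1}E[\Delta Z\mid\mathcal F_t].$$

Put $\bar r=E[r^t\mid\mathcal F_t]$, $r_B=E[r^t\mid\mathcal F_t,\,s^t\in B]$ and $x_j=p_j/\alpha$. We abbreviate $x_i$ to $x$ and $\psi(v)$ to $\psi$. We may assume throughout that $\alpha$ is small.

The floor affects only coordinates below $2\kappa\alpha$. Hence

$$\begin{aligned}\alpha r^t(1-p_B-2\kappa m\alpha)_+&\le\Delta p_B\le\alpha r^t(1-p_B)&&\text{if }s^t\in B,\\ \alpha r^t(p_B-2\kappa m\alpha)_+&\le-\Delta p_B\le\alpha r^tp_B&&\text{if }s^t\notin B.\end{aligned}\tag{1}$$

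Using $y-y^2\le\log(1+y)\le y$ for $y\ge-1/2$, we get

$$\mathcal D\log p_B\ge r_B-\bar r-\frac{\alpha}{p_B}-O(m\alpha),\qquad \mathcal D\log p_j\le r_j-\bar r\ \text{ if }x_j\ge2\kappa.\tag{2}$$

### A.1 Lemma 1

Fix $v\in(0,1)$. Put $b(s)=(1-e^{-vs})/s$ and $\bar h=1/(1-v)$. For $x>0$ define

$$h(x)=(1-\psi)\int_0^\infty\frac{e^{-y}\,dy}{1-b(y/x)},\qquad\phi(x)=\int_\kappa^x\frac{h(y)}y\,dy .$$

**Lemma 1** *We have $v-v^2/(2\kappa)<\psi<v$. The function $\phi$ is increasing and concave, $h(\kappa)=1$, and $1\le h\le\bar h$ on $[\kappa,\infty)$. For $x\ge\kappa$ and $0\le y\le1/2$,*

$$g(x):=x[\phi(x+v)-\phi(x)]=h(x)-1+\psi,\qquad\phi(x)-\phi((1-y)x)=yh(x)+O(y^2).\tag{3}$$

*In any environment, with $\mu=E[(v-r^t)_+\mid\mathcal F_t,\,s^t=i]$,*

$$\mathcal D\phi(x)\ge\psi-\bar r-O(\mu+\alpha).\tag{4}$$

Proof: The function $b$ decreases strictly from $v$ to $0$. So $h$ is increasing and $h<(1-\psi)/(1-v)$. The definition of $\psi$ says that $h(\kappa)=1$, and therefore $\psi<v$. Jensen's inequality gives

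$$\psi\ge\int_0^\infty e^{-y}b(y/\kappa)\,dy=\kappa\log(1+v/\kappa)>v-\frac{v^2}{2\kappa}.$$

Next,

$$\phi'(x)=(1-\psi)\int_0^\infty\frac{e^{-sx}}{1-b(s)}\,ds,$$

which is positive and decreasing. Integrating it from $x$ to $x+v$ gives

$$\phi(x+v)-\phi(x)=(1-\psi)\int_0^\infty\frac{e^{-sx}b(s)}{1-b(s)}\,ds=\phi'(x)-\frac{1-\psi}x .$$

This is the first part of (3). Since $h$ increases and $h(x)/x$ decreases, $h$ lies between $(1-y)h(x)$ and $h(x)$ on $[(1-y)x,x]$. This gives the second part.

Strategy $i$ is played with probability $\alpha x$. In that case (1) gives $\Delta x\ge\beta v$, where

$$\beta=\min(r^t/v,1)\,(1-p_i-2\kappa m\alpha)_+\in[0,1].$$

By concavity, $\Delta\phi\ge\beta g(x)/x$. This case contributes at least $(1-p_i)g(x)-O(\mu+\alpha)$ to $\mathcal D\phi$.

Let $u$ be the conditional mean reward when $i$ is not played. That case contributes at least $-(1-p_i)uh(x)-O(\alpha)$. Finally,

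$$g-uh=\psi-u+(1-u)(h-1)\ge\psi-u,\qquad\bar r\ge(1-p_i)u+p_i\psi-\mu .$$

Together these prove (4). $\Box$

### A.2 Lemma 2

**Lemma 2** *Let $B$ be a nonempty proper subset of the strategies, let $0<\gamma\le1$, and put $W=\exp(\gamma p_B/(2\alpha))$. Suppose that at step $t$ either $r_B\le r_{B^c}-\gamma$ or all of $B$ is on the floor. Then*

$$E[W^{t+1}\mid\mathcal F_t]\le(1-c\alpha)W^t+C\alpha,$$

*where $c,C>0$ depend only on $\kappa,m,\gamma$.*

Proof: Write $P=p_B$. If $P<8\kappa m\alpha/\gamma$, then $W=O(1)$ and $E[|\Delta W|\mid\mathcal F_t]=O(\alpha)$ for any rewards, which suffices.

Otherwise the payoff gap holds, and (1) gives

$$E[\Delta P\mid\mathcal F_t]\le(1-P)(-\gamma\alpha P+2\kappa m\alpha^2),\qquad E[(\Delta P)^2\mid\mathcal F_t]\le\alpha^2P(1-P).$$

Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\frac{E[W^{t+1}\mid\mathcal F_t]}{W^t}\le1-(1-P)\Big(\frac{\gamma^2P}4-\gamma\kappa m\alpha\Big)\le1-\frac{\gamma^2}8P(1-P).$$

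Both $P$ and $1-P$ are at least $\kappa\alpha$, so this is at most $1-c\alpha$. $\Box$

### A.3 Lemma 3

For groups we need an elimination result that tolerates mistakes in the payoffs. We also allow up to $d$ predetermined steps to be *forced*, meaning that the draw is replaced by a prescribed strategy. Put $\mu_t=0$ at forced steps, and otherwise

$$\mu_t=E[(v-r^t)_+\mid\mathcal F_t,\,s^t=i]+E[(r^t-w)_+\mid\mathcal F_t,\,s^t=j].$$

**Lemma 3** *Let $0<v<1$ and $0\le w<\psi(v)$. There are $c,C,C_0>0$, depending only on $\kappa,m,v,w,d$, such that for $n=\lceil C_0\alpha^{-1}\log(1/\alpha)\rceil$, any environment and any $p^0$,*

$$E[p_j^n]\le C\Big(\alpha^c+\frac1n\sum_{t<n}E[\mu_t]\Big).$$

Proof: Let $\gamma=(\psi-w)/4$ and

$$U_1=(1+\gamma)\log x_j-\phi(x),\qquad U_2=(1+\gamma)\log x_j-\log x .$$

At an unforced step with $x_j\ge2\kappa$, (2) and (4) give

$$\mathcal DU_1\le-3\gamma+O(\mu_t+\alpha),\qquad\mathcal DU_2\le-3\gamma+1/x+O(\mu_t+\alpha).$$

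A strategy $k$ is drawn with probability $\alpha x_k$, and then $\log x_k$ rises by at most $1/x_k$. Otherwise $\log x_k$ moves by $O(\alpha)$. So the increments of $U_1$ and $U_2$ are bounded, and at unforced steps their first two conditional absolute moments are $O(\alpha)$.

For a small enough constant $\theta\in(0,1]$, the processes $V_k=e^{\theta U_k}$ therefore satisfy

$$\mathcal DV_1\le\theta(-2\gamma+C\mu_t)V_1+C,\qquad\mathcal DV_2\le\theta(-2\gamma+1/x+C\mu_t)V_2+C.$$

The additive constants cover the case $x_j<2\kappa$, where both processes are bounded.

If $x\ge1/\gamma$, then $V_2/x\le\gamma V_2$. Otherwise $V_2/x=O(V_1)$. Hence, for a small constant $\zeta>0$, the sum $V=V_1+\zeta V_2$ satisfies

$$\mathcal DV\le(-\theta\gamma+C_1\mu_t)V+C.$$

Put $Y^t=\exp(-C_1\alpha\sum_{t'<t}\mu_{t'})$. At unforced steps,

$$E[Y^{t+1}V^{t+1}\mid\mathcal F_t]\le e^{-\theta\gamma\alpha}Y^tV^t+C\alpha .$$

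A forced step multiplies $V$ by at most a constant. Since $V^0=O(\alpha^{-2})$, the choice $C_0=2/(\theta\gamma)$ gives $E[Y^nV^n]=O(1)$.

Suppose that $p_j^n\ge\alpha^{\gamma/4}$. As $x\le1/\alpha$, we then have $V^n\ge\zeta\alpha^{-\theta\gamma/2}$. So either $Y^nV^n\ge\zeta\alpha^{-\theta\gamma/4}$ or $Y^n\le\alpha^{\theta\gamma/4}$. In the second case $\frac1n\sum_{t<n}\mu_t$ exceeds a positive constant. Markov's inequality, applied to each case, completes the proof. $\Box$

### A.4 Lemma 4

We now build the environment for Theorems 2(b) and 4. Fix $\psi<w<v$ and a small $\epsilon>0$. Choose an integer $M$ with $\lambda:=1/(\kappa M)\le\epsilon^2$, and put

$$X=1/\epsilon,\qquad\tau=1/(\epsilon\lambda),\qquad n_0=\lceil(1-v)\tau/\lambda\rceil,\qquad n_1=\lceil v\tau/\lambda\rceil .$$

In this subsection the constants in $O(\cdot)$ depend only on $\kappa,v,w$. A term $o(1)$ tends to zero with $\alpha$, uniformly in the state, when the other parameters are fixed.

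The strategies form five blocks.

| Block | Size | Payoff |
|---|---|---|
| $I=\{i\}$ | $1$ | $v$ |
| $J$ | $M$ | $w$ |
| $K$ | $M$ | the output $u\in\{0,1\}$ of the machine below |
| $L$ | $M$ | $0$ |
| $N$ | $1$ | $0$ |

Once $L$ and $N$ are on the floor they stay there. A play from $L$, called a *tick*, then has probability exactly $\alpha/\lambda$ at every step. The block $N$ is needed only for Theorem 4.

The machine reads the block of each play. It remembers the *last symbol* other than $N$, and it has two modes.

- In *tracking* mode it has a register $z$. The possible values are the grid points $\kappa,\kappa e^\lambda,\kappa e^{2\lambda},\dots$, up to the first one that is at least $X+v$. It is *idle*, with $u=0$, if $z=\kappa$. Otherwise it is *busy*, with $u=1$.
- In a *pause* it has a counter, and $z=\kappa$. The output is $0$ while the counter is below $n_0$, and $1$ afterwards.

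Reading $N$, or a repetition of the last symbol, changes nothing. Any other symbol becomes the last symbol, and has only the following further effects.

1. In tracking mode with $z<X$, the symbol $I$ moves $z$ to the least grid point that is at least $z+v$.
2. When the machine is busy, $L$ replaces $z$ by $ze^{-\lambda}$.
3. When it is idle and the last symbol was $J$, the symbol $L$ starts a pause with counter $0$.
4. In a pause, $L$ increments the counter. At $n_0+n_1$ the machine becomes idle.

The idle state with last symbol $I$ cannot be entered, and we omit it.

In tracking mode $z$ estimates $x$. The machine thus imitates the worst environment of Theorem 1, and $p_J$ grows. A pause lets $J$ take over for a long time and then brings $x$ back down.

**Lemma 4** *Suppose $L$ and $N$ start on the floor. Let the rewards be as in the table, except that plays from $K$ may receive random rewards in $[0,1]$ with $r_K=u+o(1)$. Then for small $\alpha$, $n=\lceil\alpha^{-2}\rceil$, and any such initial state,*

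$$\frac1n\sum_{t<n}E[p_J^t]\ge f(v,w)-O(\epsilon).$$

The proof takes four claims. Define

$$\xi=\log(1+x/X)-\log p_K\ge0,\qquad\omega=1-e^{-\xi},\qquad\beta=\frac{x}{x+X}.$$

Then $\omega=1-(1-\beta)p_K$, so $\max(\beta,1-p_K)\le\omega\le\beta+1-p_K$.

**Claim 1** *In both modes,*

$$\mathcal D\xi\le(v-u)\omega+O(\epsilon),\qquad-\mathcal D\log p_K\le\omega+O(\epsilon),\qquad-\mathcal D\log p_J\le u-w+\omega+O(\epsilon).$$

Proof: Strategies outside $K$ pay at most $v$, so $\bar r-u\le(1-p_K)(v-u)+o(1)$. Since $p_J,p_K\ge\alpha/\lambda$, the last two bounds follow from (2).

The update rule gives $\mathcal Dx\le x(v-\bar r)+2\kappa$. By concavity, $\mathcal D\log(1+x/X)\le\beta(v-\bar r)+O(\epsilon)$. Using (2) again,

$$\mathcal D\xi\le\beta(v-u)+(1-\beta)(\bar r-u)+O(\epsilon)\le(v-u)\omega+O(\epsilon).\qquad\diamond$$

Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(y)=\min(1,y_+/\epsilon)$. Put $c_0=v\kappa/(v+\kappa)$ and $A=6\bar h/c_0$. Let $\ell=1$ if the last symbol is $I$ or $L$, and $\ell=0$ otherwise. Define

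$$y=\log(x/z),\qquad\rho=(x/z-1)_+,\qquad F=\phi(z)+A\chi(y)+A\alpha\ell .$$

**Claim 2** *In tracking mode, $\mathcal DF\le\psi-u-\rho\mathbf 1_{\rm idle}+O(\epsilon+\omega)$.*

Proof: The term $A\alpha\ell$ has drift at most $A(1-p_J-p_K)-A\ell\le A\omega-A\ell$. We bound the contribution of each kind of play to the drift of the other two terms. A play from $N$ contributes nothing.

*A play of $i$ that moves the register.* Put $y'=\log\frac{x+v}{z+v}$, which lies between $0$ and $y$. We have $\Delta x\le v$, and rounding $z+v$ upward raises $F$ by at most $\bar h\lambda$. The contribution is thus at most

$$\frac xz\,g(z)+\bar h\lambda x-Ax[\chi(y)-\chi(y')].$$

Since $g\le\bar h$ and $\lambda x\le\lambda X(1+\rho)\le\epsilon(1+\rho)$, the first two terms total at most $g(z)+2\bar h\rho+\bar h\epsilon$.

If $y\le\epsilon$, then $\rho=O(\epsilon)$ and the bracket is nonnegative. If $y>\epsilon$, then $\chi(y)\ge y/2$, and convexity gives

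$$\chi(y)-\chi(y')\ge\frac{y-y'}2=\frac12\log\frac{1+v/z}{1+v/x}\ge\frac{v/z-v/x}{2(1+v/z)}\ge\frac{c_0\rho}{2x}.$$

In both cases the contribution is at most $g(z)-\rho+O(\epsilon)$.

*A play of $i$ that does not move the register.* Here the machine is busy. The contribution is at most $A$, and it is zero if $x+v\le z$. If the last symbol is $I$, it is cancelled by $-A\ell$. Otherwise $z\ge X$. Then $x+v>z$ implies $x\ge X/2$ and $\omega\ge1/3$, so the contribution is $O(\omega)$.

*A play from $J$ or $K$.* The floor on $x$ does not affect $\chi(y)$, because $z\ge\kappa$. The contribution is at most $-A\chi'(y)p_Ku+o(1)$.

*A tick.* If the machine is idle, the contribution is zero. If it is busy and the last symbol is not $L$, then (3) bounds the contribution by

$$-h(z)+A\chi'(y)+O(\lambda/\epsilon).$$

If the last symbol is $L$, the contribution is zero. This exceeds the displayed bound by at most $\bar h\le A$, and the excess is cancelled by $-A\ell$.

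Now add the contributions. When the machine is idle, $g(z)=\psi$. When it is busy, $g(z)>0$, $g(z)-h(z)=\psi-1$, and the terms in $\chi'$ total at most $A(1-p_K)\le A\omega$. $\diamond$

**Claim 3** *There is a constant $A'=O(1)$ such that the nonnegative process*

$$\Phi=F-A\log p_K+A'\xi-\log p_J$$

*satisfies $\mathcal D\Phi\le\psi-w+O(\epsilon)+O(p_J)\mathbf 1_{\rm idle}$ in tracking mode.*

Proof: By Claims 1 and 2, there is a $C_2=O(1)$, independent of $A'\ge0$, with

$$\mathcal D\Phi\le\psi-w+O(\epsilon)+(C_2+A'(v-u))\omega-\rho\mathbf 1_{\rm idle}.$$

Take $A'=C_2/(1-v)$. When the machine is busy, the term in $\omega$ vanishes. When it is idle, $x=\kappa(1+\rho)$, so

$$\omega\le x/X+\alpha x+p_J+o(1)\le p_J+O(\epsilon)(1+\rho).$$

For small $\epsilon$ the resulting multiple of $\rho$ is absorbed by $-\rho$. $\diamond$

Call a pause *good* if it starts with $p_J\ge\tau^{-2}$ and $x\le\alpha^{-1/2}$. Let $\tau_0$ and $\tau_1$ be $\alpha$ times the numbers of its steps with $u=0$ and $u=1$.

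The gaps between counted ticks are independent and identically distributed. Each is a wait for a symbol in $\{I,J,K\}$ followed by a wait for $L$. Multiplied by $\alpha$, a gap has mean $\lambda+o(1)$ and variance $\lambda^2+o(1)$. Hence

$$E[\tau_0]=(1-v)\tau+O(1),\qquad E[\tau_1]=v\tau+O(1),\qquad\operatorname{Var}\tau_0+\operatorname{Var}\tau_1=O(\tau).\tag{5}$$

**Claim 4** *Given the history at its start, a pause raises $\Phi$ by at most $O(\tau)$ in expectation. A good pause raises it by at most $(v-w+O(\epsilon))\tau$ in expectation, and satisfies*

$$E\Big[\alpha\sum_{t\in\text{pause}}p_J^t\Big]\ge\Big(\frac{1-v}{1-w}-O(\epsilon)\Big)\tau .$$

Proof: At both ends of a pause $z=\kappa$, so $\Phi=(A+A')\xi-\log p_J+O(\log X)$. Since $\tau\ge\epsilon^{-3}$, each of $\log X$, $\log\tau$ and $\sqrt\tau$ is $O(\epsilon\tau)$.

First consider $\xi$. Its increments are $O(1)$, with conditional second moments $O(\alpha)$. Let $Z$ be the largest absolute value of its martingale part during the pause. Doob's inequality gives $E[Z]=O(\sqrt\tau)$.

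By Claim 1, $\mathcal D\xi\le v-u+O(\epsilon)$ whenever $\xi\ge\log X$. Sum the increments after the last time at which $\xi<\log X$, or from the start if there is none. The increase of $\xi$ over the pause is at most

$$\log X+O(1)+(v\tau_0-(1-v)\tau_1)_++O(\epsilon)(\tau_0+\tau_1)+2Z .$$

By (5) this has expectation $O(\epsilon\tau)$. Also $-\log p_J$ rises by at most $2\alpha$ per step. This proves the first assertion.

Now let the pause be good, and let $\sigma$ be $\alpha$ times the number of steps since its start. Initially $p_i\le\sqrt\alpha$, and $(1+\alpha)^{-t}p_i^t$ is a supermartingale. So $\sup p_i\to0$ in probability on bounded intervals of $\sigma$. By (1), $|\Delta p_J|\le\alpha$ and

$$\mathcal Dp_J=p_J(1-p_J)(w-u)+O(p_i)+o(1).$$

Let $P(\sigma)$ solve $P'=P(1-P)(w-u)$, with the same initial value as $p_J$ and the same random output $u$. Doob's and Gronwall's inequalities, with (5), show that the supremum of $|p_J-P|$ over the pause tends to zero in probability, uniformly over good starting states.

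Solving the equation gives

$$\frac1{P(\sigma)}-1\le\tau^2\exp\big(-\min\{w\sigma,\ \tau_0-(1-w)\sigma\}\big).$$

Therefore

$$\int_0^{\tau_0+\tau_1}P\,d\sigma\ge\min\Big\{\tau_0+\tau_1,\ \frac{\tau_0}{1-w}\Big\}-O(\log\tau),$$

$$-\log P(\tau_0+\tau_1)\le\big((1-w)\tau_1-w\tau_0\big)_++O(\log\tau).$$

By (5), the right sides have expectations $\frac{1-v}{1-w}\tau+O(\sqrt\tau)$ and $(v-w)\tau+O(\sqrt\tau)$.

Both $\alpha\sum p_J^t$ and the final value of $-\log p_J$ lie between $0$ and $2\log\tau+2(\tau_0+\tau_1)$, and the same holds with $P$ in place of $p_J$. They are thus uniformly integrable as $\alpha\to0$, and the bounds on expectations carry over to $p_J$. $\diamond$

Proof of Lemma 4: Put $\Lambda=\alpha n$. Let $\nu$ be the expected number of pauses started in the first $n$ steps. Let $\Lambda_0$ be $\alpha$ times the expected number of those steps spent in tracking mode. A pause in progress at step $0$ or $n$ has expected remaining length $O(\tau/\alpha)$. So (5) gives

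$$\nu\tau=O(\Lambda),\qquad\Lambda_0=\Lambda-\nu\tau+O(\epsilon\Lambda).$$

From an idle state, the word $JL$ starts a pause. Hence

$$\alpha\sum_{t<n}E[p_J^t\mathbf 1_{\rm idle}]\le\lambda\nu+\alpha=O(\epsilon\Lambda).\tag{6}$$

Next we count the pauses that are not good. Every pause started, except possibly the first, is triggered by a word $JN\cdots NL$ (perhaps with no $N$), during which $p_J$ does not decrease. Such a word begins at a given step with probability at most $2\alpha p_J/\lambda$. So the expected number of pauses starting with $p_J<\tau^{-2}$ is at most $1+2\epsilon\Lambda/\tau$.

The machine stops being idle whenever $i$ is played, and it becomes idle only on a tick. Thus

$$\sum_{t<n}E[\alpha x^t\mathbf 1_{\rm idle}]\le1+\Lambda/\lambda .$$

An idle step starts a pause with probability at most $\alpha/\lambda$. So the expected number of pauses starting with $x>\alpha^{-1/2}$ is at most $\sqrt\alpha\,(1+\Lambda/\lambda)/\lambda=o(\Lambda)$. In total, the expected number of pauses that are not good is $O(\epsilon\Lambda/\tau)$.

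Now sum the increments of $\Phi$ from the first tracking time to the first tracking time at or after $n$. The process $\Phi$ lies between $0$ and a constant multiple of $\log(1/\alpha)$, which is $o(\Lambda)$. Claims 3 and 4 and (6) therefore give

$$0\le-(w-\psi)\Lambda_0+(v-w)\nu\tau+O(\epsilon\Lambda).$$

It follows that

$$\frac{\nu\tau}\Lambda\ge\frac{w-\psi}{v-\psi}-O(\epsilon).$$

Sum the last bound of Claim 4 over the good pauses, and subtract $O(\tau)$ for any part after step $n$. This gives $\alpha\sum_{t<n}E[p_J^t]\ge(f(v,w)-O(\epsilon))\Lambda$. $\Box$

### A.5 Proof of Theorem 1

For fixed $\alpha$, $\phi(x)$ is bounded, so the time average of $E[\mathcal D\phi(x)]$ tends to zero. The lower bound follows from (4) with $\mu=0$.

For the upper bound, pay $v$ for $i$. Pay every other strategy $1$ if $x>\kappa$, and $0$ if $x=\kappa$. Lemma 2 with $B=\{i\}$ and $\gamma=1-v$ gives $\limsup_tE[W^t]=O(1)$, and so $\limsup_tE[p_i^t]=O(\alpha)$.

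Call a step exceptional if $\kappa<x<\kappa/(1-\alpha)$. At every other step, (3) gives

$$\mathcal D\phi(x)+\bar r\le\psi+O(p_i+\alpha).$$

At an exceptional step the left side is $O(1)$, and $x$ falls to $\kappa$ with probability $1-p_i$. But $x$ leaves $\kappa$ with probability at most $\kappa\alpha$ per step. Exceptional steps therefore have long-run expected frequency $O(\alpha)$. Averaging over time completes the proof. $\Box$

### A.6 Proof of Theorem 2

For (a), apply Lemma 3 to the $n$ steps before $t$, with $\mu_t\equiv0$.

For (b), use the machine of Section A.4 with $\epsilon$ small in terms of $\eta$. Its output is fixed before each draw, so it is non-predictive. The probabilities in $L\cup N$ never increase, and each play of $i$ multiplies them by $1-\alpha v$ until they reach the floor. They reach it in finite time almost surely. Now apply Lemma 4 to successive blocks of $n$ steps. $\Box$

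### A.7 Proof of Theorem 3

Let $S^k=R^k(\Sigma)$ and $t_*=\max_aT_a\alpha_a^{-1}\log(1/\alpha_a)$. We must control a player's payoff even when she plays a very unlikely strategy. For this reason we prove a stronger statement by induction on $k$:

*For each $d$ there are $c,C>0$ such that, if at most $d$ predetermined draws in the group are forced to strategies from the sets $S_a^k$, then $P[s(t)\notin S^k]\le C\alpha_{\max}^c$ for all $t\ge Ct_*$.*

The case $k=0$ is trivial. Assume the statement for $k$, and force at most $d$ draws to strategies from the sets $S_a^{k+1}\subseteq S_a^k$. It suffices to bound the probability that a player $a$ uses a given $j\in S_a^k\setminus S_a^{k+1}$.

Let $i$ attain $v=v_a(S^k)$. Then $i\in S_a^{k+1}$. Let $w$ be the largest payoff of $j$ against $S_{-a}^k$, so that $w<\psi(v)$. If $v=1$, lower it slightly while keeping this inequality.

Regard the other players as an environment for $a$, and consider an unforced period of $a$. The expectation of the first term of $\mu_t$ equals the expectation of $(v-r^t)_+$ in the process where this draw is also forced to be $i$. That process has at most $d+1$ forced draws, all from the sets $S^k_{a'}$.

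The reward is an average over the period, and the payoff of $i$ is below $v$ only when the profile is outside $S^k$. By the induction hypothesis for $d+1$, the expectation is $O(\alpha_{\max}^c)$ for every period beginning after $Ct_*$. Forcing $j$ gives the same bound for the second term of $\mu_t$.

By Lemma 3, after a further time $O(t_*)$ we have $E[p_j]=O(\alpha_{\max}^{c'})$ at every draw of $a$, for some $c'>0$. No forced draw equals $j$, so the induction step is complete. The sets $S^k$ stabilize after finitely many steps, and the theorem is the case $d=0$. $\Box$

### A.8 Proof of Theorem 4

Take the machine of Section A.4, with $\epsilon$ small in terms of $\eta$. Let $Q$ be its state set, $u(q)$ its output, and $\delta_\sigma:Q\to Q$ its transition on the symbol $\sigma$. Every $\delta_\sigma$ is idempotent, $\delta_N$ is the identity, and $\delta_K$ preserves the output. Constants may now depend on the machine.

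Players 2 and 3, the *followers*, each have strategy set $Q$. Player 1 has the strategies and payoffs of Section A.4, with $K$ paying $u(s_2)$. When player 1 plays from the block $\sigma$, follower $a$ receives

$$\Gamma_a=\begin{cases}0&\text{if }\delta_\sigma(s_2)\ne\delta_\sigma(s_3),\\ 1&\text{if }\delta_\sigma(s_2)=\delta_\sigma(s_3)=s_a,\\ 1/2&\text{otherwise.}\end{cases}$$

A *round* is a period of the followers. They *hold* $q$ if each gives $q$ probability at least $7/8$.

**Claim 5** *Suppose the followers hold $q$, and player 1 plays from $\sigma$ for the next $t$ rounds, where $\alpha^{-3}\le t\le T_1$. Let $q'=\delta_\sigma(q)$. After these rounds the followers hold $q'$ with probability at least $1-e^{-c/\alpha}$, and each gives $q'$ expected probability $1-O(\alpha)$.*

Proof: Let $B=Q\setminus\delta_\sigma^{-1}(q')$. By idempotence, $q'$ is the unique fixed point of $\delta_\sigma$ outside $B$.

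Suppose one follower gives $B$ probability $P\le1/4$. The other then expects $1-P$ from $q'$, exactly $(1-P)/2$ from any other strategy outside $B$, and at most $P$ from a strategy in $B$. Let $t_0$ be the first round at which either follower gives $B$ probability above $1/4$. Before $t_0$, Lemma 2 applies with $\gamma=1/8$ both to $B$ and to $Q\setminus\{q'\}$.

If $B$ is empty, then $t_0=\infty$. Otherwise each follower's process $W$ for $B$, stopped at $t_0$, has expectation at most $e^{1/(128\alpha)}+C\alpha T_1$. At $t_0$ one of the two exceeds $e^{1/(64\alpha)}$. Thus $P[t_0\le t]\le e^{-c/\alpha}$.

For the set $Q\setminus\{q'\}$, Lemma 2 gives

$$E[W^t\mathbf 1_{t_0\ge t}]\le(1-c\alpha)^te^{1/(16\alpha)}+O(1)=O(1).$$

The two assertions follow from Markov's inequality and from $1-p_{q'}\le16\alpha W$. $\diamond$

**Claim 6** *If player 1 plays $N$ for one period, then from any initial condition the followers hold some state at the end of that period with probability $1-O(\alpha)$.*

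Proof: The followers now play a pure coordination game. Their vectors $\pi,\pi'$ change only when their draws match, which has probability at least $\kappa\alpha$ in each round. A match on $q$ sends $\pi$ to $(1-\alpha)\pi+\alpha e_q+O(\alpha^2)$, where $e_q$ is the unit vector, and acts likewise on $\pi'$. So $\pi-\pi'=O(\alpha)$ at all times after the first $\lceil\alpha^{-2}\rceil$ matches.

From then on, count only matches, and let $y=\max_q\pi_q$. Since $\|\pi\|_2^2\le y$, the next match is on a given maximizer with probability

$$\frac{y^2}{\|\pi\|_2^2}+O(\alpha)\ge y-O(\alpha).$$

In that event $\Delta y\ge\alpha(1-y)-O(\alpha^2)$. Otherwise $\Delta y\ge-\alpha y$. So for fixed $\theta>0$, conditionally on the past,

$$E[e^{\theta\Delta y}]\ge1+\alpha^2\big(\tfrac12\theta^2y(1-y)-C\theta\big)-O(\alpha^3),$$

with $C$ independent of $\theta$. For a large constant $\theta$ this is at least $1+\alpha^2$ whenever $1/|Q|\le y\le0.9$.

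As $1\le e^{\theta y}\le e^\theta$, the expected number of matches until $y>0.9$ is $O(\alpha^{-2})$. At that point the followers hold a state. This takes $O(\alpha^{-3})$ rounds in expectation, so it happens in the first half of the period with probability $1-O(\alpha)$. Apply Claim 5 to the rest of the period. $\diamond$

Let $b_k$ be the probability that the followers hold no state at the start of the $k$th period of player 1. She plays $N$ with conditional probability at least $\kappa\alpha$, so the two claims give

$$b_{k+1}\le(1-\kappa\alpha/2)b_k+e^{-c/\alpha}.$$

Hence $\limsup_kb_k=o(1)$. As in Section A.6, $L$ and $N$ reach the floor in finite time almost surely.

Consider a block of $n=\lceil\alpha^{-2}\rceil$ periods that starts with $L$ and $N$ on the floor and the followers holding some $q$. Run the machine from $q$ on the plays of player 1. Suppose the followers hold the machine's state at the start of a period. Then Claim 5 gives $r_K=u+O(\alpha)$, because $\delta_K$ preserves the output and the first $\alpha^{-3}$ rounds are an $O(\alpha)$ fraction of the period. By the same claim, they hold the machine's state at the start of every period of the block, except with probability at most $ne^{-c/\alpha}=o(1)$.

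Modify the process by paying $K$ exactly the machine's output from the first failure onward. The modified process satisfies the hypotheses of Lemma 4, and it agrees with the true process with probability $1-o(1)$. So the expected frequency of $J$ in the block is at least $f(v,w)-O(\epsilon)-o(1)$. Averaging over successive blocks proves the theorem. $\Box$
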